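# The Computational Price of "Useless" Features in Sparse Clustering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Feature screening is a standard first step in clustering high-dimensional data. The IF-PCA method of Jin and Wang [14] and the sparse PCA method of Cai and Zhang [8] are both designed for the model

$$X_i \overset{i.i.d.}{\sim} \sum_{k=1}^K \delta_k N_p(\bar\mu+\mu_k,\Sigma),\qquad i=1,\dots,n, \tag{1}$$

where $\mu_1,\dots,\mu_K$ vanish outside a set $S$ of $s<p$ useful features. Both methods take $\Sigma$ to be diagonal. Here $\Sigma$ is any positive definite matrix. Partition it according to $(S,S^c)$ and let $\Gamma=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. If $\Delta=\mu_k-\mu_l$ has useful part $\Delta_1$, then

$$\Delta^\top\Sigma^{-1}\Delta=\Delta_1^\top\Gamma^{-1}\Delta_1\ \ge\ \Delta_1^\top\Sigma_{11}^{-1}\Delta_1 .$$

Section 3 of [8] uses this inequality to show that Fisher's rule benefits from the "useless" features in $S^c$. That comparison concerns an oracle who knows the parameters. We ask how many observations a polynomial-time procedure needs in order to collect the gain.

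Let $D=\min_{k\ne l}(\mu_k-\mu_l)^\top\Sigma^{-1}(\mu_k-\mu_l)$. For equal weights and fixed $s$, the answer is about $Kp$.

- If $n\gtrsim Kp\log^2 n$ and $D\gtrsim\log^2 n$, a polynomial-time method recovers the clusters exactly, with $S$ and $\Sigma$ unknown (Theorem 1).
- With unlimited computation, $n\gtrsim(p+K)\log n$ suffices, provided $D\gtrsim K^2\log n$ (Theorem 2).
- Under a standard lattice assumption, for $n\ge p$ no polynomial-time method correctly labels more than a fraction $p^{\varepsilon}\{n/(Kp)+K/n\}$ of the sample. This holds even if there is one useful feature, it is known, and $D$ is any fixed power of $p$ (Theorem 3). The term $n/(Kp)$ is sharp for the hard instance (Proposition 1).

Thus for $K=p^a$ with $0<a\le1$, and $D$ a large power of $p$, clustering becomes possible at $n\approx p$ but tractable only at $n\approx p^{1+a}$. Although all clusters share one covariance matrix, an efficient method needs about $p$ observations *from each cluster*.

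Earlier work on sparse clustering with a general $\Sigma$ assumes that $\Sigma^{-1}\Delta$ is sparse [2, 7], or studies detection and feature selection [18]. Without sparsity, the efficient method of [10] for $K=2$ needs about $p^2$ observations, and the method of [6] for collinear means needs quasi-polynomially many. Theorem 1 is nearly linear in $p$.

For $s=1$, one can treat one cluster as the inliers of a regression with oblivious contamination. The estimators of [12] then need $n\gtrsim K^2p$. For that regression problem, [11] gives a statistical query lower bound of about $K^2\sqrt p$, using errors with a discrete Gaussian law. The lattice-based lower bounds for mixtures in [5, 13] also use discrete Gaussian weights, and their means are dense. The shape of the weights matters: Theorem 1 shows that the order $K^2p$ is wrong for equal weights. To our knowledge, Theorem 3 is the first lattice-based lower bound for equal weights and sparse means.

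Section 2 gives the upper bounds and Section 3 the lower bound. We write $y_i$ for the class of $X_i$, and $\|w\|_\Sigma^2=w^\top\Sigma w$. The letter $C$ denotes a sufficiently large constant, and $A=2\sqrt{\log n}$.

## 2 A Clustering Method Based on Extreme Regression Quantiles

A projection $w^\top X_i$ is a univariate mixture whose components have standard deviation $\|w\|_\Sigma$. In the bulk, overlapping components hide this scale. To the left of all the component means they cannot. We therefore regress the useful features on the useless ones at an extreme quantile. Regression quantiles are due to [15], and their extreme versions are studied in [9].

Let $\delta\le\min_k\delta_k$ be given, and split the sample into three folds of nearly equal size. On a given fold, let $Q_w(\tau)$ be the empirical $\tau$-quantile of the $w^\top X_i$, and put

$$N(w)=\tfrac13\{Q_w(\delta/4)-Q_w(\delta/16)\},\qquad \lambda=15\sqrt{\log(25/\delta)}.$$

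For a set $T$ of $s$ features and a nonzero $a\in\mathbb R^s$, let $\hat w(T,a)$ be the $w$-part of a solution of the linear program

$$\min_{t\in\mathbb R,\ w:\,w_T=a}\ \sum_{i\in\text{fold}}\rho_\tau(w^\top X_i-t),\qquad \rho_\tau(x)=x(\tau-I\{x<0\}), \tag{2}$$

with $\tau=\delta/4$. Let $\mathcal C$ be the set of $c\in\lceil4s\lambda\rceil^{-1}\mathbb Z^s$ with $\|c\|_\infty=1$. The exchange step below adapts the construction of barycentric spanners in [1].

---
**Algorithm 1** Extreme quantile clustering

**Input:** $X_1,\dots,X_n$, $s$ and $\delta$. **Output:** A partition of the sample.

1. For each fold and each set $T$ of $s$ features, carry out lines 2–4.
2. Let $w^1,\dots,w^s$ be the vectors $e_j/N(e_j)$, $j\in T$.
3. While some $c\in\mathcal C$ gives $N(w)<1/2$ for $w=\hat w(T,\sum_r c_rw^r_T)$, choose $r$ with $|c_r|=1$ and replace $w^r$ by $w/N(w)$.
4. Add $w^1,\dots,w^s$ to the list of this fold.
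5. For each pair $i\neq j$, take a fold containing neither. Link $i$ and $j$ if $|w^\top(X_i-X_j)|\le4\lambda\sqrt{s\log n}$ for every $w$ in its list. Return the connected components.
---

**Theorem 1** *In model (1), suppose $n\ge C\delta^{-1}p\log^2n$ and $D\ge Cs^3\log^2 n$. With probability at least $1-C/n$, Algorithm 1 returns the true partition after solving at most $(Cp\log n)^s\log(2\kappa)$ linear programs, where $\kappa$ is the condition number of $\Sigma$.*

*Proof:* The proof has five steps. In the first four we fix a fold, of size $m$ and with empirical measure $P_m$, and write $P$ for the law (1).

**Step 1.** Uniform bounds.

For a class of sets with shatter coefficient $\mathbb S$, each of $\sup(P-P_m)/\sqrt P$ and $\sup(P_m-P)/\sqrt{P_m}$ exceeds $x$ with probability at most $4\mathbb S(2m)e^{-mx^2/4}$ [3, Theorem 5.1]. Intersections of at most two half-spaces, open or closed, have $\mathbb S(2m)\le n^{Cp}$. Let $\eta=Cp\log n/n$. With probability at least $1-1/n$, all such sets $H$ satisfy

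$$|\sqrt{P_m(H)}-\sqrt{P(H)}|\le\sqrt\eta,\quad\text{and so}\quad |P_m(H)-P(H)|\le2\sqrt{\eta P(H)}+\eta. \tag{3}$$

Let $U_i=\Sigma_{22}^{-1/2}(X_i-\bar\mu)_{S^c}\sim N(0,I)$. For a given index set $I$ and given signs, $\|\sum_{i\in I}\pm U_i\|\le\sqrt{p|I|}+3|I|\sqrt{\log n}$ except with probability $n^{-4|I|}$. There are at most $(2n)^j$ choices with $|I|=j$. Hence, with probability at least $1-1/n$,

$$\sum_{i\in I}|u^\top U_i|\le\sqrt{p|I|}+3|I|\sqrt{\log n}\quad\text{for all } I \text{ and all unit vectors } u. \tag{4}$$

We now assume (3) and (4).

**Step 2.** The statistic $N$ measures the within-cluster scale.

For $w\ne0$, let $\varsigma=\|w\|_\Sigma$ and $t_k=w^\top(\bar\mu+\mu_k)$. Then $w^\top X_i$ has distribution function $F(t)=\sum_k\delta_k\Phi(x_k)$, where $x_k=(t-t_k)/\varsigma$. Let $f=F'$. Call $t$ *extreme* if $t\le\min_kt_k$. Every $t$ with $F(t)\le\delta/2$ is extreme.

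For $x\le0$ we have $3/4\le\phi(x)/\Phi(x)\le1+|x|\le1+\sqrt{2\log(1/\Phi(x))}$. Thus, at an extreme $t$,

$$\tfrac34F(t)\le\varsigma f(t)\le2F(t)\big\{1+\sqrt{2\log(1/F(t))}\big\}. \tag{5}$$

For the upper bound, the terms with $\Phi(x_k)<F(t)$ are handled by $\phi(x_k)\le\phi(\Phi^{-1}(F(t)))$.

By (3), $|\sqrt{F(Q_w(\tau))}-\sqrt\tau|\le\sqrt\eta\le\sqrt\delta/20$. So between $Q_w(\delta/16)$ and $Q_w(\delta/4)$, the function $F$ lies in $[\delta/25,\delta/2]$, and $\log F$ increases by an amount in $[0.8,2.1]$. Integrating the bounds (5) on $(\log F)'$ gives

$$N(w)\le\|w\|_\Sigma\le\lambda N(w)\quad\text{for all } w. \tag{6}$$

**Step 3.** If $C\eta\log n\le\tau\le1/4$ and $T=S$, every solution $(w,t)$ of (2) satisfies

$$0.81\tau\le F(t)\le1.21\tau,\qquad\text{and}\qquad\|w\|_\Sigma\le2\|a\|_\Gamma\ \text{ if } t \text{ is extreme}. \tag{7}$$

Let $H=\{x:w^\top x<t\}$, with closure $\bar H$. The optimality conditions give numbers $\theta_i$ with $I_H(X_i)\le\theta_i\le I_{\bar H}(X_i)$ and

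$$\sum_i(\theta_i-\tau)=0,\qquad\sum_i(\theta_i-\tau)U_i=0 .$$

The first equation gives $P_m(H)\le\tau\le P_m(\bar H)$. With (3), this proves the first claim.

For the second claim, write $w^\top X_i=t_{y_i}+a^\top\xi_i+b^\top U_i$, where $\xi_i\sim N(0,\Gamma)$, $U_i$ and $y_i$ are independent. Then $\varsigma^2=\|a\|_\Gamma^2+\|b\|^2$, so we may assume $b\ne0$. Let $g_i=b^\top U_i/\|b\|$, and let $g$ be the same function of a fresh observation. Gaussian integration by parts gives

$$\mathbb E[gI_H]=-\|b\|f(t).$$

The truncation of $g$ at $\pm A$ is $\bar g=\int_0^A(I\{g>x\}-I\{g<-x\})\,dx$. Apply (3) under the integral to the half-spaces $\{\pm g>x\}$ and to their intersections with $H$ and $\bar H$. This gives

$$\Big|\frac1m\sum_i(\theta_i-\tau)\bar g_i-\mathbb E[\bar gI_H]\Big|\lesssim A\sqrt{\tau\eta}.$$

To remove the truncation, note that $\mathbb E|g-\bar g|\le n^{-2}$. By (3), at most $8m\eta$ indices have $|g_i|>A$. By (4), therefore, $m^{-1}\sum_i|g_i-\bar g_i|\lesssim A\eta$. Since $\sum_i(\theta_i-\tau)g_i=0$, we conclude that

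$$\|b\|f(t)\lesssim A\sqrt{\tau\eta}.$$

If $t$ is extreme, (5) gives $\varsigma f(t)\ge0.6\tau$. Then $\|b\|/\varsigma\lesssim\sqrt{\eta\log n/\tau}$, which is at most $1/2$ when $C$ is large. This proves (7).

At $\tau=\delta/4$, the first claim in (7) forces $t$ to be extreme. With (6), we obtain

$$N(\hat w(S,a))\le2\|a\|_\Gamma\quad\text{for all } a\neq0. \tag{8}$$

**Step 4.** The exchange loop.

Write $a_r=w^r_T$. Throughout the loop $N(w^r)=1$, so $\|w^r\|_\Sigma\le\lambda$. By (6), $|\det(a_1,\dots,a_s)|$ starts at no less than $\|\Sigma\|^{-s/2}$. By Hadamard's inequality, it never exceeds $\lambda^s\|\Sigma^{-1}\|^{s/2}$. Each exchange more than doubles it. There are thus at most $s\log_2(\lambda\sqrt\kappa)$ exchanges for each $T$. Multiplying by $\binom ps|\mathcal C|$ gives the stated count of linear programs.

Now take $T=S$. At termination, (8) shows that $\|\sum_rc_ra_r\|_\Gamma\ge1/4$ for all $c\in\mathcal C$. Also $\|a_r\|_\Gamma\le\|w^r\|_\Sigma\le\lambda$. Rounding to the grid therefore gives

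$$\Big\|\sum_rc_ra_r\Big\|_\Gamma\ge\|c\|_\infty/8\quad\text{for all } c\in\mathbb R^s .$$

For $\Delta=\mu_k-\mu_l$ with $k\ne l$, the vector $a=\Gamma^{-1}\Delta_1/(\Delta_1^\top\Gamma^{-1}\Delta_1)^{1/2}$ has $\|a\|_\Gamma=1$ and $a^\top\Delta_1\ge\sqrt D$. Its coefficients in the basis $(a_r)$ are at most 8 in absolute value. Hence

$$\max_r|\Delta^\top w^r|\ge\sqrt D/(8s). \tag{9}$$

**Step 5.** Linking.

The list used for a pair $(i,j)$ is independent of $(X_i,X_j,y_i,y_j)$ and has at most $n^s$ members. For each member $w$, the quantity $w^\top(X_i-X_j)$ equals $w^\top(\mu_{y_i}-\mu_{y_j})$ plus a centered normal variable of variance at most $2\lambda^2$.

All these normal variables are at most $4\lambda\sqrt{s\log n}$ in absolute value, except with probability $n^{2+s-4s}\le1/n$. On this event every pair in the same class is linked. By (9), no other pair is linked once $D>4096s^3\lambda^2\log n$. Finally, $\lambda^2\lesssim\log n$. $\square$

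If $S$ is given, as in Section 3 of [8], polynomial time is also possible for growing $s$. Suppose $\Gamma\succeq\mathrm{diag}(\Gamma)/\kappa_0$. Take as the list the $s$ vectors $\hat w(S,e_r)$, normalized by $N$. By (8), the left side of (9) is at least

$$\max_r\frac{|\Delta_{1,r}|}{2\sqrt{\Gamma_{rr}}}\ge\sqrt{\frac{D}{4\kappa_0s}}.$$

So $3s$ linear programs give exact recovery at the same sample size, provided $D\ge C\kappa_0s^2\log^2n$.

The next result shows that the factor $1/\delta$ in the sample size is not statistically necessary.

**Theorem 2** *If $n\ge C(p+K)\log n$ and $D\ge Cs^3K^2\log n$, then some procedure recovers the partition in model (1) with probability at least $1-C/n$.*

*Proof:* Redefine $N(w)$ as the smallest $x$ such that $K$ closed intervals of length $2x$ cover at least half of the values $w^\top X_i$ in the fold.

As $w$ varies, the projections of $2m$ points have at most $n^{Cp}$ orderings. For each ordering, $K$ intervals select at most $n^{CK}$ subsets. By the inequality quoted in Step 1, with probability at least $1-1/n$ we have $|P_m-P|\le0.1$ on all unions of $K$ parallel slabs.

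The intervals $t_k\pm\|w\|_\Sigma$ have total probability above $0.68$. Any $K$ intervals of length $\|w\|_\Sigma/K$ have total probability at most $(2\pi)^{-1/2}<0.4$. Hence (6) holds with $\lambda=2K$.

Let $\hat w(T,a)$ minimize $N$ over $\{w:w_T=a\}$ up to a factor 2. Since $\min_{w_S=a}\|w\|_\Sigma=\|a\|_\Gamma$, (8) holds as well. Steps 4 and 5 use only (6), (8) and the positive homogeneity of $N$, so they complete the proof. $\square$

## 3 A Computational Lower Bound

Let $q=p-1$, and consider observations $X_i=(V_i,U_i)$ with

$$V_i=y_i+\beta^\top U_i+e_i,\qquad y_i\sim\mathrm{Unif}\{1,\dots,K\},\quad U_i\sim N(0,I_q),\quad e_i\sim N(0,\sigma^2), \tag{10}$$

where the $y_i$, $U_i$ and $e_i$ are independent. This is model (1) with equal weights, $S=\{1\}$ and $D=\sigma^{-2}$. Only $\beta$ is unknown, and we draw it from $N(0,(Kp)^2I_q)$. The separation based on the useful feature alone then tends to zero, so all the gain comes from the useless features.

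The accuracy of $\hat y\in\{1,\dots,K\}^n$ is

$$\mathrm{Acc}(\hat y,y)=\max_\pi\frac1n\sum_iI\{\hat y_i=\pi(y_i)\},$$

where $\pi$ ranges over the permutations of $\{1,\dots,K\}$. We use the hardness of the continuous learning with errors (CLWE) problem.

**Assumption 1** *For every fixed $C>0$, every polynomial-time test between the following two laws has advantage tending to zero as $\ell\to\infty$. Under both laws, it sees polynomially many pairs $(a_i,z_i)$ with independent $a_i\sim N(0,I_\ell)$.*

- *$H_1$: $z_i=a_i^\top u+e_i \bmod 1$, where $u$ is uniform on the sphere of radius $\sqrt\ell$ and the $e_i$ are independent $N(0,\ell^{-2C})$.*
- *$H_0$: the $z_i$ are uniform on $[0,1)$, independently of each other and of the $a_i$.*

Bruna, Regev, Song and Tang [5] proved that an efficient test would give efficient quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. Their condition $\gamma\ge2\sqrt\ell$ holds, since $\gamma=\sqrt{2\pi\ell}$ in their normalization. Algorithms here may be randomized and non-uniform, and as usual we ignore the rounding of real numbers to polynomially many bits.

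**Theorem 3** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1)$ and $C_0\geq1$. Let $p\to\infty$ with $p\le n\le p^{C_0}$, $K\le p^{C_0}$ and $p^{-C_0}\le\sigma\le1$. In model (10), every polynomial-time procedure $\hat y$ satisfies*

$$P\Big(\mathrm{Acc}(\hat y,y)\ge p^\varepsilon\Big\{\frac n{Kp}+\frac Kn\Big\}\Big)\to0 .$$

The difficulty is to turn CLWE samples into data whose labels are uniform and independent of the $U_i$. Adding a Gaussian vector with complementary covariance, a device of Peikert [16], gives independence but produces Gaussian weights. We therefore write the uniform law as a mixture of Gaussians whose widths shrink near its endpoints. The few observations closest to the endpoints are generated orthogonally to the secret, in the spirit of the errorless equations of [4].

*Proof:* Let $\alpha=p^\varepsilon\{n/(Kp)+K/n\}$. We may assume $\alpha\le1$. Constants below may depend on $\varepsilon$ and $C_0$. Set

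$$\ell=\lceil p^{\varepsilon/2}\rceil,\qquad h_j=6\sqrt\ell\cdot2^j,\qquad\omega=3A\sqrt\ell,\qquad B=\frac{n\log^2n}K,\qquad\nu=\frac{2\ell}q .$$

Fix an integer $r\ge2$ with $K^{1/r}\le p^{\varepsilon/4}$. Let $J$ be the smallest index with $h_J\ge K$, and $j_1$ the largest with $Bh_{j_1}\le q/4$. Since $\alpha\le1$ and $n\ge p$, we have $0\le j_1<J\lesssim\log n$ for large $p$.

A procedure can always add noise to $V_i$. So it suffices to treat $\sigma=\ell^{-C}\le n^{-2}$ for a large constant $C$.

**Step 1.** The uniform law as a Gaussian mixture.

We construct a random pair $(c,L)$, with $L\in\{0,h_0,\dots,h_{J-1}\}$, such that

$$P(L<h_j)\le2Ah_j/K,\qquad0\le j\le J. \tag{11}$$

In addition, for an independent $G\sim N(0,1)$, the law of $c+LG$ will be within $n^{-2}$ of $\mathrm{Unif}[0,K)$ in total variation.

Let $\zeta_J$ be uniform on $[0,K)$. Using independent increments, define

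$$\zeta_{j-1}=\zeta_j+N(0,h_j^2-h_{j-1}^2)\bmod K,\qquad\zeta=\zeta_0+N(0,h_0^2)\bmod K .$$

All these variables are uniform. Call $j$ *safe* if $Ah_j\le\zeta_j\le K-Ah_j$. The index $J$ is never safe. Let $(c,L)=(\zeta_j,h_j)$ for the largest safe $j$, and $(c,L)=(\zeta,0)$ if there is none.

If $L<h_j$, then $j$ is not safe, which gives (11). The event $\{L=h_j\}$ depends only on $\zeta_J,\dots,\zeta_j$. Therefore $\zeta=c+LG\bmod K$, with $G$ standard normal and independent of $(c,L)$. The reduction modulo $K$ has an effect only if $|G|\ge A$, which has probability at most $n^{-2}$.

**Step 2.** Construction of a test from $\hat y$.

Given $(a_i,z_i)_{i\le n}$, draw independent copies $(c_i,L_i)$ of $(c,L)$. Put $E_j=\{i:L_i<h_j\}$ and $\Lambda=\mathrm{diag}(L_i^2)$. We now generate vectors $U_i$, and write $\Pi_j$ for the projection onto $\mathcal H_j=\{x\in\mathbb R^q:U_i^\top x=0\text{ for all }i\in E_j\}$.

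For $i\in E_0$, draw $U_i\sim N(0,I_q)$ and a fresh $e_i\sim N(0,\sigma^2)$, and set $\tilde z_i=e_i$. Next draw $R^2=\max(\ell,\nu\chi^2_{\dim\mathcal H_0})$ and a uniformly random isometry $O:\mathbb R^{\ell+1}\to\mathcal H_0$. For $i\notin E_0$, set

$$U_i=O\binom{a_i}{a_i^+}+(I-OO^\top)g_i,\qquad\tilde z_i=z_i+a_i^+\sqrt{R^2-\ell}\ \bmod 1,$$

with independent $a_i^+\sim N(0,1)$ and $g_i\sim N(0,I_q)$. Under either hypothesis, the matrix $U$ with rows $U_i^\top$ has independent $N(0,1)$ entries and is independent of the $(c_i,L_i)$.

Let $\mathcal A$ be the event that the following three conditions hold. The test answers $H_0$ as soon as one of them fails.

(a) $|E_j|\le Bh_j$ for all $j\le J$.

(b) $\sum_{i\notin E_j}(U_i^\top x)^2/L_i^2\le9q\|x\|^2/h_j^2$ for all $x$ and all $j\le j_1$.

(c) For all $j\le j_1$, any $r$ of the vectors $\Pi_jU_i$, $i\notin E_j$, have Gram matrix $\succeq(q/4)I_r$.

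We claim that $P(\mathcal A)\to1$. By (11) and Markov's inequality, (a) fails with probability at most $2A(J+1)/\log^2n\to0$. Under (a), for $j\le j_1$ we have $\dim\mathcal H_j\ge3q/4$ and

$$\sum_{i\notin E_j}L_i^{-2}\le\sum_{k=j}^{J-1}\frac{|E_{k+1}|}{h_k^2}\le\frac{4B}{h_j}\le\frac q{h_j^2}.$$

We use two standard Gaussian matrix bounds [17]. First, Chevet's inequality gives $\mathbb E\|MU\|\le\|M\|_F+\sqrt q\|M\|$ for a fixed matrix $M$. With Gaussian concentration, this shows that (b) fails for a given $j$ with probability at most $e^{-q/2}$. Second, a standard Gaussian $d\times r$ matrix has smallest singular value below $\sqrt d-\sqrt r-x$ with probability at most $e^{-x^2/2}$. So (c) fails for a given $j$ with probability at most $n^re^{-q/C}$. This proves the claim.

Let $\Omega=\Lambda-\nu U\Pi_0U^\top$. Its rows and columns in $E_0$ vanish. Since $9q\nu/h_0^2=1/2$, condition (b) gives $\Omega\succeq\Lambda/2$. With $c=(c_i)_{i\le n}$, draw independently $v\sim N(c,\Omega)$ and $\beta_0\sim N(0,(Kp)^2I_q)$. Set

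$$d_i=(\tilde z_i-v_i)\bmod1,\qquad V_i=v_i+d_i+\beta_0^\top U_i .$$

Run $\hat y$ on $(V_i,U_i)_{i\le n}$, and answer $H_1$ if

$$\Psi:=\frac1n\sum_{k=1}^K\max_{x\in\mathbb R}\#\{i:\hat y_i=k,\ |v_i-x|\le\omega\}\ \ge\ \alpha .$$

This test runs in time polynomial in $\ell$.

**Step 3.** Behavior under $H_1$.

Let $b=O\binom{u}{\sqrt{R^2-\ell}}$. Then $\tilde z_i=b^\top U_i+e_i \bmod 1$ for every $i$, including those in $E_0$. With probability tending to one, the maximum defining $R^2$ is attained by its second term, and $R\le2\sqrt\ell$. Up to $o(1)$ in total variation, therefore, $b\sim N(0,\nu\Pi_0)$ given $(c,\Lambda,U,e)$.

It follows that on $\mathcal A$ the vector $\zeta=v-Ub$ has conditional law

$$N(c,\ \Omega+\nu U\Pi_0U^\top)=N(c,\Lambda),$$

which does not involve $(U,e)$. By Step 1, up to a further $o(1)$ in total variation, $\zeta$ is uniform on $[0,K)^n$ and independent of $(U,e)$. Moreover,

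$$V_i=\lceil\zeta_i-e_i\rceil+(b+\beta_0)^\top U_i+e_i .$$

Put $y_i=\lceil\zeta_i\rceil$. Then $\lceil\zeta_i-e_i\rceil=y_i$ for all $i$, except with probability $n\sigma+o(1)\to0$. Replacing $b+\beta_0$ by $\beta_0$ changes its joint law with $(\zeta,U,e)$ by at most $\mathbb E\|b\|/(Kp)\to0$. Thus $(V,U,y)$ is within $o(1)$ of model (10) in total variation.

Finally, $|v_i-y_i|\le1+|b^\top U_i|\le\omega$ for all $i$ with probability tending to one. In that case $\Psi\ge\mathrm{Acc}(\hat y,y)$. So the test answers $H_1$ with probability at least $P(\mathrm{Acc}\ge\alpha)-o(1)$, where $P$ refers to model (10).

**Step 4.** Behavior under $H_0$.

For $i\notin E_0$, the $d_i$ are now uniform and independent of $(c,\Lambda,U,v,\beta_0)$. For $i\in E_0$, $d_i$ is a function of $(c_i,e_i)$. Given $(c,\Lambda,U,d)$, the vectors $v$ and $\beta_0$ therefore keep their independent normal laws.

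Work on $\mathcal A$ and fix $j\le j_1$. Condition in addition on $V$, on $(v_i)_{i\in E_j}$ and on the random bits of the procedure. This fixes $\hat y$. The vector $\beta_0$ is then normal on a translate of $\mathcal H_j$, and $v=V-d-U\beta_0$.

The conditional precision of $\beta_0$ is the following quadratic form in $x\in\mathcal H_j$, where $\Omega$ is inverted on the coordinates outside $E_0$:

$$\frac{\|x\|^2}{(Kp)^2}+(Ux)^\top\Omega^{-1}Ux\ \le\ \frac{\|x\|^2}{(Kp)^2}+2\sum_{i\notin E_j}\frac{(U_i^\top x)^2}{L_i^2}\ \le\ \frac{19q}{h_j^2}\|x\|^2 .$$

The conditional covariance of $v$ is thus at least $h_j^2(19q)^{-1}U\Pi_jU^\top$. By (c), any $r$ coordinates of $v$ outside $E_j$ have covariance at least $(h_j/9)^2I_r$. They can be written as a normal vector plus independent $N(0,h_j^2/81)$ variables. So the probability that they all lie within $2\omega$ of the first is at most $(15\omega/h_j)^{r-1}$.

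Partition the complement of $E_0$ into $I_j=\{i:L_i=h_j\}$ for $j<j_1$, and $I_{j_1}=\{i:L_i\ge h_{j_1}\}$. Let $n_{jk}$ be the number of $i\in I_j$ with $\hat y_i=k$. Let $Y_{jk}$ be the largest number of these whose $v_i$ lie in one interval of length $2\omega$. Counting ordered $r$-tuples of distinct indices gives, conditionally,

$$\mathbb E(Y_{jk}-r)_+^r\le n_{jk}^r(15\omega/h_j)^{r-1}.$$

By Jensen's inequality and $h_j\le K$,

$$\mathbb EY_{jk}\le r+15\omega K^{1/r}n_{jk}/h_j .$$

Condition (a) gives $|I_j|/h_j\le2B$ for $j<j_1$. The maximality of $j_1$ gives $|I_{j_1}|/h_{j_1}\le8Bn/q$. Since $n\Psi\le|E_0|+\sum_{j,k}Y_{jk}$ and $n\ge q$,

$$\mathbb E[\Psi I_{\mathcal A}]\le\frac{Bh_0}n+(j_1+1)\Big\{\frac{rK}n+\frac{120\,\omega K^{1/r}B}q\Big\}\lesssim p^{\varepsilon/2}\log^4n\,\Big\{\frac n{Kp}+\frac Kn\Big\}=o(\alpha).$$

By Markov's inequality, the test answers $H_1$ with probability $o(1)$. Assumption 1 and Step 3 now give $P(\mathrm{Acc}\ge\alpha)\to0$. $\square$

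The restriction $n\ge p$ loses little. If $n\le p/2$, the smallest singular value of $U$ is of order $\sqrt p$. The term $U\beta$ then makes the data in (10) asymptotically independent of the labels.

Between $p$ and $Kp$, a single regression quantile nearly attains the bound of Theorem 3.

**Proposition 1** *In model (10), suppose $\sigma\le1$, $Cp\log^2n\le n\le Kp$ and $n\ge K\sqrt p$. There is a polynomial-time procedure such that, for every $\beta$, with probability tending to one as $p\to\infty$,*

$$\mathrm{Acc}(\hat y,y)\gtrsim\frac n{Kp\log^2n}.$$

In this range $K/n\le n/(Kp)$, so the two bounds agree up to a factor $p^\varepsilon$ for every $\varepsilon>0$.

*Proof:* Solve (2) on one fold with $T=\{1\}$, $a=1$ and $\tau=C\eta\log n$, the smallest level allowed in (7). The assumptions on $n$ give $1/K\le\tau\le1/8$. The component means of $w^\top X_i$ are $1,\dots,K$.

Suppose that $\varsigma=\|w\|_\Sigma\ge8K\tau$. Then

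$$F(1)\ge\Phi(-1)\min(\varsigma,K)/K>1.21\tau\ge F(t),$$

so $t$ is extreme. By (7), $\varsigma\le2\sigma\le2$, a contradiction. Hence $\varsigma<8K\tau$.

Give each observation outside the fold the label nearest to $w^\top X_i$. Given the fold, these labels are correct independently, each with probability at least a constant multiple of $1/(K\tau)$. The expected number of correct labels is thus $\gtrsim n/(K\tau)\ge\sqrt p$, and Chernoff's inequality completes the proof. $\square$

These results bear on the question at the end of [8], which asks for a version of IF-PCA that works without a diagonal $\Sigma$. In model (10) the screening problem is already solved, and Fisher's rule is essentially perfect when $\sigma$ is small. Yet under Assumption 1, no efficient procedure recovers the clusters with substantially fewer than $Kp$ observations, however it uses the means and the covariances.

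Because of the factor $p^\varepsilon$, Theorem 3 is informative only when $K$ grows like a power of $p$. It would be of interest to determine the computational threshold for $n/p$ when $K$ is a large constant, and to find whether the dependence on $s$ in Theorem 1 can be made polynomial for fixed $K$.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74, 2008.

[2] M. Azizyan, A. Singh and L. Wasserman. Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures. *AISTATS*, 2015.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

[4] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

[5] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

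[6] R.-D. Buhai and D. Steurer. Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. arXiv:2112.05445.

[7] T. T. Cai, J. Ma and L. Zhang. CHIME: clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.*, 47, 2019.

[8] T. T. Cai and L. Zhang. A sparse PCA approach to clustering. arXiv:1602.05236.

[9] V. Chernozhukov. Extremal quantile regression. *Ann. Statist.*, 33, 2005.

[10] D. Davis, M. Díaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[11] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

[12] T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.

[13] A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

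[14] J. Jin and W. Wang. Influential features PCA for high dimensional clustering. *Ann. Statist.*, 44, 2016.

[15] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

[16] C. Peikert. An efficient and parallel Gaussian sampler for lattices. *CRYPTO*, 2010.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.*, 45, 2017.
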